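\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}

\title{The Optimal Uniform Error of Ordinal Embedding\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
\citet{AC} showed that a map preserving all quadruple distance comparisons on an $\eps$-dense subset of a domain in $\R^d$ is uniformly within $O(\eps)$ of a similarity, with a constant that depends on $d$. Using only triple comparisons, we obtain the bound $C\eps^{2d/(d+1)}\log(d)/d$ for all $d\ge2$ and all $\eps\le c$, where $c$ and $C$ depend on a shape parameter of the domain but not on $d$. For convex domains we prove a lower bound of order $\eps^2\log(d)/d$, which holds even with quadruple comparisons. The two bounds match whenever $d\ge\log(1/\eps)$. In particular, ordinal embedding is consistent as $d\to\infty$ even if $\eps$ stays fixed.
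\end{abstract}

\section{Introduction}

Ordinal embedding, or non-metric multidimensional scaling, goes back to \citet{Shepard} and \citet{Kruskal}. Its aim is to place a collection of items in $\R^d$ when one only knows how their dissimilarities compare. Suppose that the items are the points of a finite set $\Omega\subset\R^d$ and that the dissimilarities are Euclidean distances. An embedding that agrees with all quadruple comparisons is a map $\phi:\Omega\to\R^d$ that is \emph{isotonic},
\begin{equation}\label{iso}
\|x-y\|<\|x'-y'\|\ \Rightarrow\ \|\phi(x)-\phi(y)\|\le\|\phi(x')-\phi(y')\|,
\end{equation}
while one that agrees with all triple comparisons is \emph{weakly isotonic},
\begin{equation}\label{weak}
\|y-x\|<\|y-z\|\ \Rightarrow\ \|\phi(y)-\phi(x)\|\le\|\phi(y)-\phi(z)\|.
\end{equation}
Both properties hold for a similarity $x\mapsto\lambda Rx+b$, where $R$ is orthogonal and $\lambda\ge0$. We ask how far $\phi$ can be from the nearest similarity when $\Omega$ is \emph{$\eps$-dense} in a domain $U$, meaning that $\Omega\subset U$ and every point of $U$ is within distance $\eps$ of $\Omega$.

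\citet{KvL} proved that isotonic maps approach similarities as $\Omega$ fills a suitable domain. \citet{AC} extended this to weakly isotonic maps and obtained the first rate. By Theorem~3 of that paper, if $U$ is bounded, connected and open and $\phi$ is isotonic, then the uniform error is at most $C(d,U)\diam(\phi(\Omega))\,\eps$. A remark there announces the rate $\sqrt\eps$ for weakly isotonic maps under an interior ball condition, and the optimal rates are left as an open problem. For triple comparisons on an interval, \citet{EJ} proved the upper bound $O(\eps\log(1/\eps))$ and a lower bound $\eps^{1+o(1)}$, and asked whether the rate improves with the dimension. Later work establishes uniqueness for unfolding \citep{ABK} and on the sphere \citep{CA}. To our knowledge, $\eps$ and $\sqrt\eps$ remain the best published rates for $d\ge2$, and their dependence on $d$ has not been determined.

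The first contribution of this paper is an upper bound of order
\[
\frac{\log d}{d}\,\eps^{2d/(d+1)}
\]
for weakly isotonic maps in every dimension $d\ge2$. This strengthens \citep[Th~3]{AC} in three ways: triple comparisons suffice, the exponent exceeds~1, and the dependence on $d$ is explicit and decreasing. The requirement on $\eps$ does not involve $d$ either. On a ball, for instance, the error tends to zero as $d\to\infty$ with $\eps$ equal to a small absolute constant.

The second contribution is a lower bound of order $\eps^2\log(d)/d$ for isotonic maps on convex domains. Together, the two bounds give the optimal uniform error up to a constant factor, for both types of comparisons, whenever $d\ge\log(1/\eps)$. For smaller $d$ they differ by the factor $\eps^{-2/(d+1)}$, so the exact exponent in a fixed dimension is not settled here.

The upper bound rests on finding triangles in $\Omega$ that are isosceles to within $\eps^{2d/(d+1)}/d$. We count them by separating low and high frequencies, a method familiar from distance and incidence problems \citep{Falconer,GSW,CPZ}, and we control the high frequencies by a form of the double large sieve of \citet{BI}. The sieve only gives cancellation at frequencies above $d$. The main new step is to handle each lower frequency $\tau$ inside a random subspace of dimension proportional to $\tau$. This involves passing to a nearby distribution with more cancellation, as in the generalized discrepancy method of communication complexity \citep{Razborov,Sherstov}. The factor $\log d$ has a known origin: a $(1+\eta)$-bi-Lipschitz map of the unit ball is within $O(\eta\log d)$ of an isometry \citep{Kalton}, and this is sharp \citep{Matouskova}. We adapt both of those arguments.

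Section~\ref{sec:theory} contains the statements and the short proofs, and Section~\ref{sec:proofs} the proof of the upper bound. Section~\ref{sec:discussion} lists some remaining questions.

\section{Theory}\label{sec:theory}

Throughout, $d\ge2$, the set $\Omega$ is finite, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and
\begin{equation}\label{delta}
\delta=\delta(d,\eps):=\frac1d\,\eps^{2d/(d+1)}.
\end{equation}
A \emph{domain} is a bounded, connected, open set, which we scale to have diameter~1.

\subsection{Rates of convergence}

To compare different dimensions we need a measure of shape that does not refer to $d$. For $\kappa\in(0,1)$, call a domain $U$ \emph{$\kappa$-regular} if it has a point $u_\star$ with the following property. For every $x\in U$ there are points $y,z$ with
\[
\|y-x\|=\|y-z\|,\qquad\|x-z\|\ge\kappa,
\]
each of which is joined to $u_\star$ by a path of length at most $1/\kappa$ such that $B(u,\kappa)\subset U$ for all $u$ on the path. This excludes no domain.

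\begin{lem}\label{lem:regular}
Every domain is $\kappa$-regular for some $\kappa$. A convex domain that contains a ball of radius $\rho$ is $(\rho/4)$-regular.
\end{lem}

\begin{proof}
Fix $u_\star\in U$. Given $x_0\in\bar U$, take $y\in U$ with $0<\|y-x_0\|<1/2$. The ball $B(y,\|y-x_0\|)$ does not contain $U$, so by connectedness its boundary meets $U$. The intersection is open in that sphere and therefore contains some $z\ne x_0$. Join $y$ and $z$ to $u_\star$ by polygonal paths in $U$. For $x$ near $x_0$, a small displacement of $z$ along the ray from $y$ gives $\|y-x\|=\|y-z\|$. One value of $\kappa$ thus works in a neighborhood of $x_0$, and we conclude by compactness of $\bar U$.

In the convex case, let $B(u_\star,\rho)\subset U$. Take $z=u_\star$ if $\|x-u_\star\|\ge\rho/4$, and otherwise any $z$ at distance $\rho/4$ from $x$. Take $y=(x+z)/2$ and use straight paths.
\end{proof}

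\begin{thm}\label{thm:upper}
For each $\kappa\in(0,1)$ there are $c,C>0$, depending only on $\kappa$, such that the following holds. Let $U\subset\R^d$ be a $\kappa$-regular domain, let $\Omega$ be $\eps$-dense in $U$ with $\eps\le c$, and let $\phi:\Omega\to\R^d$ be weakly isotonic. Set $D=\diam(\phi(\Omega))$. Then there is a similarity $S$, with ratio $\lambda$, such that
\begin{align}
\max_{x\in\Omega}\|\phi(x)-S(x)\|&\le CD\,\frac{\log d}{d}\,\eps^{2d/(d+1)},\label{upper1}\\
\max_{x,y\in\Omega}\big|\,\|\phi(x)-\phi(y)\|-\lambda\|x-y\|\,\big|&\le CD\,\frac1d\,\eps^{2d/(d+1)}.\label{upper2}
\end{align}
\end{thm}

The proof is in Section~\ref{sec:proofs}. For a fixed domain the condition $\eps\le c$ can be dropped, since a constant map is always within $D$ of $\phi$. With Lemma~\ref{lem:regular}, this gives the following statement in the setting of \citep[Th~3]{AC}.

\begin{cor}
For every domain $U\subset\R^d$ there is a constant $C$ with the following property. If $\Omega_n$ is $\eps_n$-dense in $U$ and $\phi_n:\Omega_n\to Q\subset\R^d$ is weakly isotonic, then $\max_{x\in\Omega_n}\|\phi_n(x)-S_n(x)\|\le C\diam(Q)\,\eps_n^{2d/(d+1)}$ for some similarity $S_n$.
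\end{cor}

\subsection{Optimality}

The lower bound applies the logarithmic spiral of \citet{John} in each of $\lfloor d/2\rfloor$ orthogonal planes, as in \citep{Matouskova}, to the points of a lattice.

\begin{thm}\label{thm:lower}
Let $U\subset\R^d$ be a convex domain containing a ball of radius $\rho$, and let $0<\eps\le1/4$. There are an $\eps$-dense set $\Omega\subset U$ and an isotonic map $\phi:\Omega\to\R^d$ with $\diam(\phi(\Omega))\le2$ such that, for every affine map $S$ and every $\lambda\ge0$,
\[
\max_{x\in\Omega}\|\phi(x)-S(x)\|\ge c\,\frac{\log d}{d}\,\eps^2,\qquad
\max_{x,y\in\Omega}\big|\,\|\phi(x)-\phi(y)\|-\lambda\|x-y\|\,\big|\ge\frac cd\,\eps^2,
\]
where $c>0$ depends only on $\rho$.
\end{thm}

\begin{proof}
Assume that $B(0,\rho)\subset U$. Let $\gamma=\rho\eps/(2\sqrt d)$ and $\Omega=U\cap\gamma\mathbb Z^d$. For $x\in U$, the ball $B((1-\eps/2)x,\rho\eps/2)$ lies in $U$ and contains a lattice point, so $\Omega$ is $\eps$-dense.

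Let $m=\lfloor d/2\rfloor$ and $\eta=\gamma^2/7$, and identify $\R^d$ with $\mathbb C^m\times\R^{d-2m}$. Let $\phi$ act on each complex coordinate by $z\mapsto ze^{i\eta\log|z|}$, with $0\mapsto0$, and leave any remaining coordinate unchanged. In polar frames, the derivative of this planar map is a shear with parameter $\eta$. Its inverse is obtained by changing the sign of $\eta$. Hence $\phi$ and $\phi^{-1}$ are $(1+\eta)$-Lipschitz, and $\phi$ changes each squared distance in $\Omega$ by at most $3\eta<\gamma^2/2$. These squared distances are multiples of $\gamma^2$, so $\phi$ preserves every strict inequality between them.

Choose multiples $\alpha,\alpha',\beta$ of $\gamma$ with $\alpha\in[\rho/2,\rho]$ and $\alpha',\sqrt{2m}\,\beta\in[\rho/8,\rho/4]$. Let $X\in\R^{2m}=\mathbb C^m$ be uniformly distributed either on $\{\pm\alpha e_1,\dots,\pm\alpha e_{2m}\}$ or on $\{-\beta,\beta\}^{2m}$. In both cases $X\in\Omega$, the norm $\|X\|$ is constant, and $X/\|X\|$ is centered with covariance $I/(2m)$. So $\E\ip{S(X)}{iX}/\|X\|^2$ has the same value in both cases. On the other hand, $\ip{\phi(X)}{iX}/\|X\|^2$ equals $\sin(\eta\log\alpha)$ in the first case and $\sin(\eta\log(\sqrt2\beta))$ in the second. Both angles are in $[-1,0]$, and $\alpha/(\sqrt2\beta)\ge2\sqrt m\ge\sqrt d$. Therefore
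\[
\Big(\frac2\rho+\frac8\rho\Big)\max_{x\in\Omega}\|\phi(x)-S(x)\|\ge\frac\eta4\log d.
\]

For the second bound, consider the points $\alpha$ and $\pm i\alpha'$ in the first complex coordinate. The first point is equidistant from the other two. After applying $\phi$, the two squared distances differ by $4\alpha\alpha'\sin(\eta\log(\alpha/\alpha'))$, which is of order $\rho^2\eta$.
\end{proof}

Since $\eps^{2d/(d+1)}\le e^2\eps^2$ when $\eps\ge e^{-d}$, the two theorems combine as follows.

\begin{cor}
Let $U\subset\R^d$ be a convex domain containing a ball of radius $\rho$. If $e^{-d}\le\eps\le c$, then
\[
\sup_{\Omega,\phi}\ \inf_S\ \max_{x\in\Omega}\|\phi(x)-S(x)\|\ \asymp\ \frac{\log d}{d}\,\eps^2.
\]
The supremum is over $\eps$-dense sets $\Omega$ and weakly isotonic maps $\phi$ with $\diam(\phi(\Omega))\le1$, and the infimum is over similarities. The same holds for isotonic maps. The constant $c$ and the implicit constants depend only on $\rho$.
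\end{cor}

In the same range, the optimal error for the pairwise distances is of order $\eps^2/d$.

\subsection{Nearly isosceles triangles}

Define
\[
F_x(y,z)=\|y-z\|^2-\|y-x\|^2=\|z-x\|^2-2\ip{y-x}{z-x}.
\]
The sign of $F_x(y,z)$ is the outcome of a triple comparison. The next result, which is the core of Theorem~\ref{thm:upper}, produces comparisons of either sign that are within $O(\delta)$ of a tie. It also gives some control on two arbitrary functions at the selected points.

\begin{prp}\label{prp:ties}
For each $\kappa\in(0,1)$ there is $r_0>0$, and for each $r\in(0,r_0]$ there is $A=A(\kappa,r)$, such that the following holds for all $d\ge2$ and $0<\eps\le1/A$. Let $x_0,y_0,z_0\in\R^d$ satisfy
\[
\|y_0-x_0\|=\|y_0-z_0\|\le1/\kappa,\qquad\|x_0-z_0\|\ge\kappa.
\]
Suppose that every point of $B(y_0,r)\cup B(z_0,r)$ is within $\eps$ of $\Omega$, and let $a,b:\Omega\to[-1,1]$. Then there is $M\in\R$ such that, for every $x\in B(x_0,1/A)$ and each choice of sign, some $y\in\Omega\cap B(y_0,r)$ and $z\in\Omega\cap B(z_0,r)$ satisfy
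\[
0<\pm F_x(y,z)<A\delta,\qquad\pm\big(a(y)+b(z)-M\big)\le r.
\]
\end{prp}

\section{More proofs}\label{sec:proofs}

We write $p(u)$ for a point of $\Omega$ nearest to $u$, with ties broken by a fixed ordering of $\Omega$. Apart from textbook facts, such as Jackson's theorem and the Borsuk--Ulam theorem, everything we use is proved below.

\subsection{Auxiliary results}

We first need the double large sieve with a constant that is only exponential in the dimension. For a random vector $\xi$, let $Q_\xi(\varrho)=\sup_w\mathbb P(\|\xi-w\|\le\varrho)$. For complex vectors, write $\alpha\cdot\alpha'=\sum_j\alpha_j\alpha'_j$.

\begin{lem}\label{lem:sieve}
Let $(\xi,\alpha)$ and $(\xi',\alpha')$ be independent, where $\xi,\xi'\in\R^n$ have norm at most $\Lambda$ and $\alpha,\alpha'\in\mathbb C^m$ have norm at most~1. If $\varrho:=n/|\tau|\le1$, then
\[
\big|\E\,(\alpha\cdot\alpha')\,e^{i\tau\ip{\xi}{\xi'}}\big|\le C^n\varrho^{-n/2}\sqrt{Q_\xi(\varrho)Q_{\xi'}(\varrho)},
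\]
where $C$ depends only on $\Lambda$.
\end{lem}

\begin{proof}
Let $\varrho_1=\varrho/(4\Lambda+4)$, let $\omega,\omega'$ be uniform on $B(0,\varrho_1)$, independent of each other and of the rest, and set $k(w)=\E e^{i\tau\ip{\omega}{w}}$. Then
\[
k(w)=\prod_{l\ge1}\big(1-u^2/j_l^2\big),\qquad u=|\tau|\varrho_1\|w\|,
\]
where the $j_l$ are the positive zeros of the Bessel function $J_{n/2}$. They satisfy $j_l>n/2$ and $\sum_lj_l^{-2}=1/(2n+4)$ \citep[Ch~15]{Watson}. If $\|w\|\le\Lambda+1$, then $u\le n/4$, and so $k(w)\ge\exp(-u^2/(n+2))\ge e^{-n}$.

Averaging first over $\omega'$ and then over $\omega$ shows that
\[
e^{i\tau\ip{\xi}{\xi'}}=\E_{\omega,\omega'}\frac{e^{i\tau\ip{\xi+\omega}{\xi'+\omega'}}}{k(\xi+\omega)\,k(\xi')}.
\]
The expectation in the lemma therefore has the form $\iint f(w)\cdot f'(w')\,e^{i\tau\ip{w}{w'}}\,dw\,dw'$, where $\|f\|$ and $\|f'\|$ are at most $e^n$ times the densities of $\xi+\omega$ and $\xi'+\omega'$. By Plancherel's theorem its modulus is at most $(2\pi/|\tau|)^{n/2}\|f\|_{L^2}\|f'\|_{L^2}$. The ball $B(0,\varrho_1)$ has volume at least $(2\varrho_1/\sqrt n)^n$, so $\|f\|_{L^2}^2\le e^{2n}Q_\xi(\varrho)(\sqrt n/(2\varrho_1))^n$, and likewise for $f'$. The result follows.
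\end{proof}

Let $w_N(t)=c_N(1-t^2)^{(N-3)/2}$ be the density of the inner product of two independent uniform unit vectors in $\R^N$. We now reweight it so that it hardly depends on $N$.

\begin{lem}\label{lem:poly}
There are an absolute constant $C$ and polynomials $P_N$, $N\ge2$, such that $P_Nw_N$ is a probability density on $[-1,1]$, the absolute values of the coefficients of $P_N$ sum to at most $C^N$, and
\[
\|P_Nw_N-P_dw_d\|_{L^1}\le CN^{-2}\qquad\text{for all }d\ge N.
\]
\end{lem}

\begin{proof}
Fix a smooth real function $\chi$ supported in $[-1/2,1/2]$ with $\int\chi^2=1$. It suffices to achieve $\|P_Nw_N-\chi^2\|_{L^1}=O(N^{-2})$. For bounded $N$ we may take $P_N=1$, so let $N$ be large.

By Jackson's theorem, there is a polynomial $G_N$ of degree at most $N$ with $|G_N-\chi|=O(N^{-2})$ on $[-1,1]$. Expanding it in Chebyshev polynomials shows that its absolute coefficient sum is at most $C^N$. Next write $(1-t^2)^{-(N-3)/2}=\sum_kb_kt^{2k}$, where $b_k\ge0$ and $\sum_kb_k2^{-k}\le2^{N/2}$. The partial sum $T_N(t)=\sum_{k\le N}b_kt^{2k}$ has coefficient sum at most $2^{3N/2}$. The function $T_N(t)(1-t^2)^{(N-3)/2}$ lies in $[0,1]$ on $[-1,1]$, and is at least $1-2^{-N/2}$ when $|t|\le1/2$. Hence
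\[
G_N(t)^2\,T_N(t)\,(1-t^2)^{(N-3)/2}=\chi(t)^2+O(N^{-2})
\]
uniformly on $[-1,1]$. As $c_N\ge1/2$, we may take for $P_N$ the multiple of $G_N^2T_N$ for which $\int P_Nw_N=1$.
\end{proof}

Let $\pi_d$ be the law of a pair $(v,v')$ of unit vectors in $\R^d$ with density $P_d(\ip{v}{v'})$ relative to two independent uniform unit vectors. For $2\le N\le d$, let $\pi_{d,N}$ be the law obtained by choosing a uniformly random $N$-dimensional subspace $L$ and then drawing $(v,v')$ from $\pi_N$ inside $L$. Both laws are invariant under the orthogonal group, so they have the same conditional law given $\ip{v}{v'}$. By Lemma~\ref{lem:poly},
\begin{equation}\label{TV}
\|\pi_d-\pi_{d,N}\|_{\rm TV}\le CN^{-2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prp:ties}}

In this subsection, constants depend only on $(\kappa,r)$ unless stated otherwise. We take $r_0\le\kappa/8$, and assume that $\eps\le r^2$ and $\|x-x_0\|\le r^2$.

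\step{A random pair}
Take the following independent random variables: $(v,v')$ with law $\pi_d$; $\ell,\ell'$ uniform on $[1/2,1]$; $s,s'$ uniform on $[1,2]$; and $t$ uniform on $[-1,1]$. Define
\[
\bar y=y_0+\frac{rt}4\,\frac{x_0-z_0}{\|x_0-z_0\|},\qquad Y=\bar y+r^2\ell v,\qquad Z=z_0+r^2\ell'v'.
\]
Then $p(Y)\in B(y_0,r)$ and $p(Z)\in B(z_0,r)$. If $v$ is a uniform unit vector in $\R^N$, the density of $\ell v$ is at most $2^N$ times the uniform density on the unit ball, so that
\begin{equation}\label{smallball}
Q_{r^2\ell v}(\varrho)\le(2\varrho/r^2)^N\qquad\text{for all }\varrho>0.
\end{equation}

\step{Fourier decay}
Let $q$ be a Borel map on $B(y_0,r)\cup B(z_0,r)$ that moves each point by at most $\eps$, where $\eps=0$ is allowed in this step. Let $f_1,f_2$ be Borel functions bounded by~1. We claim that, if $\eps$ is below a small constant, then for all $\tau\ne0$,
\begin{equation}\label{decay}
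\big|\E\,f_1(Y)f_2(Z)\,e^{i\tau ss'F_x(q(Y),q(Z))}\big|\le C|\tau|^{-3/2}+(C\eps)^d\,(|\tau|/d)^{(d-1)/2}.
\end{equation}
Write $y=q(Y)$ and $z=q(Z)$, and condition on $t$. Let $K$ be a large constant. The constant $C_1$ below does not depend on $K$. For $|\tau|<2K$ the claim is trivial, and two ranges remain.

\smallskip
\emph{The range $|\tau|\ge K(d+1)$.}
We have $ss'F_x(y,z)=\ip{\xi}{\xi'}$ for the bounded vectors
\[
\xi=s\,(y-x,\,1),\qquad\xi'=s'\big(2(x-z),\,\|z-x\|^2\big)
\]
of $\R^{d+1}$. The pair $(s,y)$ is a Lipschitz function of $\xi$. Writing $\xi'=(w,u)$, we have $s'=\|w\|^2/(4u)$ and $x-z=2uw/\|w\|^2$. As $\|z-x\|\ge\kappa/2$, the pair $(s',z)$ is a Lipschitz function of $\xi'$. Neither Lipschitz constant depends on $d$. So if $v,v'$ are independent and uniform, \eqref{smallball} gives
\[
Q_\xi(\varrho),\ Q_{\xi'}(\varrho)\le C^d\varrho\,(\varrho+\eps)^d.
\]
Expand the density $P_d(\ip{v}{v'})$ into the monomials $\ip{v}{v'}^k=v^{\otimes k}\cdot v'^{\otimes k}$, and apply Lemma~\ref{lem:sieve} to each, with $n=d+1$ and $\varrho=(d+1)/|\tau|\le1/K$. The left side of \eqref{decay} is at most
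\[
C_1^d\,\varrho^{-(d-1)/2}(\varrho+\eps)^d\le(2C_1)^d\varrho^{(d+1)/2}+(2C_1\eps)^d\varrho^{-(d-1)/2}.
\]
The second term is of the required form. The first is at most $(2C_1)^dK^{-(d-2)/2}(d+1)^{3/2}|\tau|^{-3/2}$, which is $O(|\tau|^{-3/2})$ uniformly in $d$ once $K\ge16C_1^2$.

\smallskip
\emph{The range $2K\le|\tau|<K(d+1)$.}
Let $N=\lfloor|\tau|/K\rfloor$, so that $2\le N\le d$. By \eqref{TV}, replacing $\pi_d$ with $\pi_{d,N}$ changes the expectation by $O(N^{-2})$. Make this replacement and condition on $L,s,s'$. Decompose
\[
y-\bar y=\xi+\zeta,\qquad z-z_0=\xi'+\zeta',\qquad\xi,\xi'\in L,\quad\zeta,\zeta'\in L^\perp.
\]
Each of $\zeta$, $\zeta'$, $\xi-r^2\ell v$ and $\xi'-r^2\ell'v'$ has norm at most $\eps$. With $\tau'=-2ss'\tau$, the phase equals $\tau'\ip{\xi}{\xi'}+\tau'\ip{\zeta}{\zeta'}$, plus a function of $y$, plus a function of $z$. The last two terms can be absorbed into $f_1$ and $f_2$. Expand $P_N(\ip{v}{v'})$ as before, and also expand
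\[
e^{i\tau'\ip{\zeta}{\zeta'}}=\sum_{j\ge0}\frac{(i\tau')^j}{j!}\,\zeta^{\otimes j}\cdot\zeta'^{\otimes j}.
\]
Apply Lemma~\ref{lem:sieve} in $L$ to each term, with $\varrho=N/|\tau'|\in[1/(16K),1/(2K)]$. Using \eqref{smallball}, the conditional expectation has modulus at most
\[
e^{|\tau'|\eps^2}\,C_1^N\varrho^{-N/2}(\varrho+\eps)^N.
\]
If $\eps\le1/(16K)$, then $\eps\le\varrho$ and $|\tau'|\eps^2\le N$. The last display is then at most $(2eC_1\sqrt\varrho)^N\le2^{-N}$, provided $K$ is large enough. Altogether the left side of \eqref{decay} is $O(N^{-2})=O(|\tau|^{-2})$. This proves the claim.

\step{Counting near ties}
Let $f$ be either the constant~1 or $f_\star:=a(p(Y))+b(p(Z))$, and set
\[
W=ss'F_x(p(Y),p(Z)),\qquad W_0=ss'F_{x_0}(Y,Z).
\]
By \eqref{decay} with $q$ the identity and $\eps=0$, we have $\E fe^{i\tau W_0}=O(|\tau|^{-3/2})$. Hence the signed measure $\E[f\,1\{W_0\in\cdot\}]$ has a continuous density, whose value at~0 is
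\[
m(f)=\frac1{2\pi}\int\E fe^{i\tau W_0}\,d\tau.
\]
In particular $|m(f_\star)|\le2m(1)$.

The quantity $F_{x_0}(Y,Z)$ is affine in $t$, with slope between $\kappa r/4$ and $2r/\kappa$. At $t=0$ its absolute value is at most $C_\kappa r^2$, where $C_\kappa$ depends only on $\kappa$. If $r_0$ is small enough, it therefore vanishes at some $t\in[-1/2,1/2]$, whatever the values of the other variables. It follows that $m(1)$ is bounded below by a positive constant. Define $M=m(f_\star)/m(1)\in[-2,2]$, and note that $M$ does not depend on $x$.

Let $h=A_1\delta$, and let $\psi$ be a Schwartz function whose Fourier transform $\hat\psi$ is supported in $[-1,1]$. Then
\[
\frac1h\E f\psi(W/h)=\frac1{2\pi}\int_{|\tau|\le1/h}\hat\psi(h\tau)\,\E fe^{i\tau W}\,d\tau.
\]
Fix $T\ge1$. For $|\tau|\le T$ we use $|W-W_0|\le C(\eps+\|x-x_0\|)$ and $\hat\psi(h\tau)=\int\psi+O(h|\tau|)$. For $|\tau|>T$ we use \eqref{decay} with $q=p$. By the definition \eqref{delta} of $\delta$,
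\[
\int_{|\tau|\le1/h}(C\eps)^d(|\tau|/d)^{(d-1)/2}\,d\tau\le4(C\eps)^d(dh)^{-(d+1)/2}=4C^dA_1^{-(d+1)/2}\le4A_1^{-1/2}
\]
when $A_1\ge C^2$. We obtain
\begin{equation}\label{count}
\Big|\frac1h\E f\psi(W/h)-m(f)\int\psi\,\Big|\le C_\psi\Big(T^2\big(\eps+\|x-x_0\|+h\big)+T^{-1/2}+A_1^{-1/2}\Big),
\end{equation}
where $C_\psi$ also depends on $\psi$. The right side can be made arbitrarily small, uniformly in $d$, by first choosing $T$ and $A_1$ large and then requiring $\eps,\|x-x_0\|\le1/A$ with $A$ large.

\step{Conclusion}
Fix $\psi_0\ge0$ as above with $\int\psi_0=1$. For $J>0$, the functions
\[
\psi_1(u)=\psi_0(u-J),\qquad\psi_2(u)=J^{-2}(u-J)^2\,\psi_0(u-J)
\]
also have Fourier transforms supported in $[-1,1]$, and $\psi_2\ge\psi_1$ outside $(0,2J)$. Choose $J$ so that $5\int\psi_2\le r/2$. Suppose that $f_\star>M+r$ whenever $0<W<2Jh$. Since $f_\star-M-r\ge-5$, we would always have
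\[
(f_\star-M-r)\,\psi_1(W/h)+5\,\psi_2(W/h)\ge0.
\]
But by \eqref{count}, $1/h$ times the expectation of the left side is at most $-r\,m(1)/2$ plus an arbitrarily small error. This is a contradiction. Some outcome thus satisfies $0<W<2Jh$ and $f_\star\le M+r$. As $ss'\ge1$, the points $y=p(Y)$ and $z=p(Z)$ are as required for the sign $+$, provided $A\ge2JA_1$. For the sign $-$, apply the same argument to $-W$ and $-f_\star$. \qed

\subsection{More auxiliary results}

For $0\le\eta\le1/10$, call a Borel map $\Phi:\R^d\to\R^d$ \emph{$\eta$-orthogonal} if $\Phi(tv)=t\Phi(v)$ for all $t\in\R$, and
\[
|\ip{\Phi(v)}{\Phi(w)}-\ip{v}{w}|\le\eta\|v\|\|w\|\qquad\text{for all }v,w.
\]
We work with such maps in place of orthogonal ones, so that the factor $\log d$ is lost only once, at the very end. Part (c) below is a variant of the theorem of \citet{Kalton} and uses the dyadic estimate of \citet{ELP}; see also \citep{Cuesta}.

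\begin{lem}\label{lem:orth}
Let $\Phi$ be $\eta$-orthogonal.
\begin{itemize}
\item[(a)] For every $\xi\in\R^d$ there is a unit vector $w$ with $\ip{\xi}{\Phi(w)}\ge\|\xi\|/2$.
\item[(b)] $\|\Phi(v+v')-\Phi(v)-\Phi(v')\|\le4\eta(\|v\|+\|v'\|)$ for all $v,v'$.
\item[(c)] There is an orthogonal matrix $R$ with $\|\Phi(v)-Rv\|\le C\eta\log(d)\|v\|$ for all $v$, where $C$ is absolute.
\end{itemize}
\end{lem}

\begin{proof}
(a) For a unit vector $v$, let $\bar\Phi(v)$ be the average of $\Phi$ over the unit vectors $w$ with $\ip{v}{w}\ge0.9$. The map $\bar\Phi$ is continuous and odd. Also $\ip{\bar\Phi(v)}{\Phi(v)}\ge0.8$, so $\|\bar\Phi(v)\|\ge1/2$. Let $\xi\ne0$. By the Borsuk--Ulam theorem, the projection of $\bar\Phi(v)$ onto $\xi^\perp$ vanishes for some $v$. After changing the sign of $v$ if needed, $\ip{\xi}{\bar\Phi(v)}\ge\|\xi\|/2$, and one of the averaged vectors $w$ is as required.

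(b) For every unit vector $w$, the inner product of $\Phi(v+v')-\Phi(v)-\Phi(v')$ with $\Phi(w)$ is at most $2\eta(\|v\|+\|v'\|)$. Apply (a).

(c) Let $\mathcal K\subset\R^{d\times d}\times\R$ be the convex hull of the points $(wv^\top,\ip{\Phi(v)}{w})$, where $v,w$ are unit vectors. Suppose that $(0,u)\in\mathcal K$. By Carath\'eodory's theorem, there are at most $d^2+2$ weights $\theta_j\ge0$ summing to~1, and unit vectors $v_j,w_j$, with $\sum_j\theta_jw_jv_j^\top=0$ and $\sum_j\theta_j\ip{\Phi(v_j)}{w_j}=u$. Take independent $g_j\sim N(0,\theta_j)$, and set $V=\sum_jg_jv_j$ and $W=\sum_jg_jw_j$. These vectors are jointly Gaussian and uncorrelated, hence independent. Thus $\E\ip{\Phi(V)}{W}=0$ and
\[
u=\E\ip{\Gamma}{W},\qquad\Gamma:=\sum_j\Phi(g_jv_j)-\Phi(V).
\]
Split the index set into halves repeatedly, and write $V_I=\sum_{j\in I}g_jv_j$. Then $\Gamma$ is the sum, over all splits $I=I'\cup I''$, of the terms $\Phi(V_{I'})+\Phi(V_{I''})-\Phi(V_I)$. The terms at a given level are independent, and they are centered because $\Phi$ is odd. By (b), their second moments sum to at most $32\eta^2$. There are $O(\log d)$ levels and $\E\|W\|^2=1$, so $u\le\eta':=C\eta\log d$.

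The function $X\mapsto\sup\{u:(X,u)\in\mathcal K\}$ is concave, finite near $X=0$, and at most $\eta'$ there when $X=0$. If $G$ is a supergradient at~0, then $\ip{\Phi(v)}{w}\le\eta'+\ip{Gv}{w}$ for all unit $v,w$. This means that $\|\Phi(v)-Gv\|\le\eta'$ for all unit $v$. The singular values of $G$ are then within $\eta'+\eta$ of~1, and we take for $R$ the orthogonal factor in its polar decomposition.
\end{proof}

From now on $B=B(0,1)$. Given $\phi:\Omega\to\R^d$, let
\[
\Delta(x,y)=\|\phi(x)-\phi(y)\|^2-\|x-y\|^2.
\]
By polarization,
\begin{multline}\label{polar}
\Delta(x,y')+\Delta(x',y)-\Delta(x,y)-\Delta(x',y')\\
=2\ip{\phi(x)-\phi(x')}{\phi(y)-\phi(y')}-2\ip{x-x'}{y-y'}.
\end{multline}

\begin{lem}\label{lem:extend}
Suppose that $\Omega$ is $(1/8)$-dense in $B$ and that $|\Delta|\le E\le1/40$ on $\Omega\times\Omega$. Then there is a $4E$-orthogonal map $\Phi$ such that
\begin{equation}\label{extend}
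\|\phi(x)-\phi(y)-\Phi(x-y)\|\le22E\qquad\text{for all }x,y\in\Omega.
\end{equation}
\end{lem}

\begin{proof}
Every $v\in B$ is within $1/4$ of $p(v)-p(0)$. Iterating on the remainder, we write a unit vector as $v=\sum_{j\ge0}4^{-j}(x_j-p(0))$, with $x_j\in\Omega$ Borel functions of $v$. Set
\[
\Phi(v)=\sum_{j\ge0}4^{-j}\big(\phi(x_j)-\phi(p(0))\big)
\]
when the first nonzero coordinate of $v$ is positive, and extend $\Phi$ by homogeneity. By \eqref{polar}, $\phi$ changes inner products of differences by at most $2E$. Summing the geometric series shows that $\Phi$ is $4E$-orthogonal, and that $\ip{\phi(x)-\phi(y)}{\Phi(w)}$ is within $3E$ of $\ip{x-y}{w}$ for unit $w$. Hence $\ip{\phi(x)-\phi(y)-\Phi(x-y)}{\Phi(w)}\le11E$, and Lemma~\ref{lem:orth}(a) gives \eqref{extend}.
\end{proof}

As in \citep{KvL}, we compare distant pairs through chains of triples. The following chains will do.

\begin{lem}\label{lem:walk}
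Let $0<t\le1/4$ and $\ell_1,\ell_2,\ldots\in[0.9t,1.1t]$. From any $w\in B$ one can reach the origin in at most $2/t+3$ steps, of successive lengths $\ell_1,\ell_2,\dots$, without leaving $B(0,\max(\|w\|,1/2))$.
\end{lem}

\begin{proof}
Move radially, either inward or by one step outward, until the norm lies in $[t/2,1.7t]$. This norm and the next two lengths satisfy the triangle inequalities. Since $d\ge2$, two more steps reach the origin.
\end{proof}

The last lemma is a consistency statement that is uniform in the dimension. Its packing step is taken from \citep{AC}.

\begin{lem}\label{lem:consistent}
For each $n$, let $\Omega_n$ be $\eps_n$-dense in the unit ball of $\R^{d_n}$, where $d_n\ge2$ is arbitrary and $\eps_n\to0$. Let $\phi_n:\Omega_n\to\R^{d_n}$ be weakly isotonic with $\diam(\phi_n(\Omega_n))=2$. Then
\[
\max_{x,y\in\Omega_n}\big|\,\|\phi_n(x)-\phi_n(y)\|-\|x-y\|\,\big|\to0.
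\]
\end{lem}

\begin{proof}
We drop most subscripts. Let $f=\phi\circ p$ on $B$, and
\[
g_n(t)=\sup\{\|f(v)-f(w)\|:v,w\in B,\ \|v-w\|\le t\}.
\]
This function is nondecreasing and subadditive, and $g_n(2)=2$. It suffices to prove the lemma along a subsequence of any given subsequence, so by Helly's theorem we may assume that $g_n\to g$ pointwise. By subadditivity, $g(t)>0$ for $t>0$.

Weak isotonicity gives $\|f(u)-f(v)\|\le\|f(u)-f(w)\|$ whenever $\|u-v\|+5\eps\le\|u-w\|$. Fix $0<t<t'\le1/4$, and suppose that $\|v-w\|\le t$ and $\|v'-w'\|\ge t'$. For large $n$, Lemma~\ref{lem:walk} joins $w$ to~0 by steps of lengths $t+5\eps,t+10\eps,\dots$, and joins $v'$ to~0 by steps of lengths $t'-5\eps,t'-10\eps,\dots$. Along the chain $v,w,\dots,0,\dots,v',w'$, each step exceeds the previous one by at least $5\eps$. Hence, for large $n$,
\begin{equation}\label{quad}
\|v'-w'\|\ge t'\ \Rightarrow\ \|f(v')-f(w')\|\ge g_n(t).
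\end{equation}
A maximal $t'$-separated subset of $B$ has at least $(1/t')^d$ points. Their images are $g_n(t)$-separated and lie in a ball of radius~2. Comparing volumes and taking $d$th roots gives $1/t'\le1+4/g_n(t)$. Thus $g(t)\le6t$ for $t<1/4$. By subadditivity $g$ is continuous, and by monotonicity $g_n\to g$ uniformly. With \eqref{quad}, we find that
\begin{equation}\label{profile}
\|f(v)-f(w)\|=g(\|v-w\|)+o(1)\quad\text{uniformly over }\|v-w\|\le1/4.
\end{equation}

Fix $0<t\le1/8$. For $\|v\|=t$, let $\bar f(v)$ be the average of $f$ over $B(v,\eps)$. The map $\bar f$ is continuous and within $g_n(\eps)=o(1)$ of $f$. By \eqref{profile}, $\|\bar f(v)-f(0)\|=g(t)+o(1)$ and $\|\bar f(v)-\bar f(-v)\|=g(2t)+o(1)$. So for large $n$, the direction of $\bar f(v)-f(0)$ defines a continuous map between $(d-1)$-spheres that takes distinct values at antipodal points. A sphere minus a point is homeomorphic to $\R^{d-1}$, so this map is onto by the Borsuk--Ulam theorem. In particular it takes two opposite values, which gives $g(2t)\ge2g(t)$. By subadditivity, $g(2t)=2g(t)$.

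The parallelogram law and \eqref{profile} now give $f(v)+f(w)-2f((v+w)/2)=o(1)$ uniformly over $\|v-w\|\le1/4$. Dividing an arbitrary segment of $B$ into $k\ge16$ equal parts, with $k$ fixed, we get
\[
\|f(v)-f(w)\|=k\,g(\|v-w\|/k)+o(1)\quad\text{uniformly over }v,w\in B.
\]
Hence $g(t)=kg(t/k)$ for all $t\le2$ and $k\ge16$. Since $g$ is continuous and $g(2)=2$, this forces $g(t)=t$ on $[0,2]$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\step{The unit ball}
We first prove that there are absolute constants $c,C>0$ with the following property. If $\Omega$ is $\eps$-dense in $B$, with $\eps\le c$, and $\phi$ is weakly isotonic and not constant, then after multiplying $\phi$ by a suitable positive number,
\begin{equation}\label{ball}
E:=\max_{x,y\in\Omega}|\Delta(x,y)|\le C\delta.
\end{equation}
Suppose not. Then there is a sequence of examples, in varying dimensions, with $\eps\to0$ and $\delta=o(E)$, where each $\phi$ is scaled so as to minimize $E$. By Lemma~\ref{lem:consistent}, $E\to0$, and the minimizing scale is eventually positive. Let $\Phi$ be given by Lemma~\ref{lem:extend}. All limits below are taken along this sequence, and until \eqref{ball} is proved, the constants in $O(\cdot)$ are absolute. Weak isotonicity will be used in the form
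\begin{equation}\label{use}
0<\pm F_x(y,z)<A\delta\ \Rightarrow\ \pm\big(\Delta(y,x)-\Delta(y,z)\big)\le A\delta,\qquad x,y,z\in\Omega.
\end{equation}

\step{Equicontinuity}
Let $x,x'\in\Omega$ vary along the sequence with $\|x-x'\|\to0$. We claim that
\begin{equation}\label{equi}
\max_{y\in\Omega}|\Delta(x,y)-\Delta(x',y)|=o(E).
\end{equation}
Write $x=\|x\|u$ with $u$ a unit vector, and let $y_\star=x-u/4$. Take any $y_0\in\Omega\cap B(y_\star,1/8)$ and set $z_0=2y_0-x$ and $z_1=p(z_0)$. Then $\|y_0\|\le7/8$, $\|z_0\|\le3/4$ and $\|x-z_0\|\ge1/4$. Fix a small $r>0$. Let $y\in\Omega\cap B(y_0,r)$, $z\in\Omega\cap B(z_0,r)$ and $\tilde x\in\{x,x'\}$. By \eqref{polar} and \eqref{extend}, eventually
\begin{align*}
\Delta(y,z)&=\Delta(y,z_1)+\Delta(y_0,z)-\Delta(y_0,z_1)+O(rE),\\
\Delta(y,\tilde x)&=\Delta(y,x)+\Delta(y_0,\tilde x)-\Delta(y_0,x)+O(rE).
\end{align*}
Subtracting,
\[
\Delta(y,\tilde x)-\Delta(y,z)=\Delta(y_0,\tilde x)-3E\big(a(y)+b(z)\big)+O(rE),
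\]
where
\[
a(y)=\frac{\Delta(y,z_1)-\Delta(y,x)}{3E},\qquad b(z)=\frac{\Delta(y_0,z)-\Delta(y_0,z_1)+\Delta(y_0,x)}{3E}.
\]
Apply Proposition~\ref{prp:ties} to $(x,y_0,z_0)$ with $\kappa=1/4$ and these functions $a,b$. Using \eqref{use} for both signs, we obtain
\[
|\Delta(y_0,\tilde x)-3EM|\le A\delta+O(rE)
\]
with the same $M$ for $\tilde x=x$ and $\tilde x=x'$. Since $A\delta=o(E)$ and $r$ is arbitrary, the function $G(y):=\Delta(x,y)-\Delta(x',y)$ is $o(E)$ uniformly on $\Omega\cap B(y_\star,1/8)$.

Now let $\xi=\phi(x)-\phi(x')-\Phi(x-x')$, which has norm $O(E)$. By \eqref{polar} and \eqref{extend},
\begin{equation}\label{affine}
G(y')-G(y)=2\ip{\xi}{\Phi(y-y')}+o(E)\quad\text{uniformly over }y,y'\in\Omega.
\end{equation}
Take $w$ from Lemma~\ref{lem:orth}(a), and let $y=p(y_\star+w/16)$ and $y'=p(y_\star)$. The left side of \eqref{affine} is then $o(E)$, and $\Phi(y-y')=\Phi(w)/16+o(1)$ by Lemma~\ref{lem:orth}(b). Hence $\|\xi\|=o(E)$. A second use of \eqref{affine}, with $y$ arbitrary, gives \eqref{equi}.

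Define $\bar\Delta(v,w)=\Delta(p(v),p(w))/E$ for $v,w\in B$. This function is symmetric and bounded by~1. As \eqref{equi} holds for any choice of $x,x'$ along any subsequence,
\begin{equation}\label{equi2}
\lim_{r\to0}\ \limsup\ \sup_{\|v-v'\|\le r,\ w\in B}|\bar\Delta(v,w)-\bar\Delta(v',w)|=0.
\end{equation}

\step{Isosceles triangles}
Fix $\varrho\in[1/2,1)$. We claim that
\begin{equation}\label{isosceles}
\bar\Delta(v,u)=\bar\Delta(v,w)+o(1)\quad\text{uniformly over }u,v,w\in B(0,\varrho)\text{ with }\|v-u\|=\|v-w\|.
\end{equation}
By \eqref{equi2}, it suffices to treat triangles with $\|u-w\|\ge\kappa$ for each fixed small $\kappa$. Apply Proposition~\ref{prp:ties} to $(u,v,w)$ with $a=b=0$, $x=p(u)$ and a small $r\le1-\varrho$. By \eqref{use}, for each sign there are $y\in B(v,r)$ and $z\in B(w,r)$ with $\pm(\bar\Delta(y,u)-\bar\Delta(y,z))\le o(1)$. Letting $r\to0$ and using \eqref{equi2} proves the claim.

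\step{Rescaling}
By \eqref{equi2} and the Arzel\`a--Ascoli argument, we may assume that $t\mapsto\bar\Delta(0,te_1)$ converges uniformly on $[0,1/4]$ to a continuous function $H$. Fix $0<t\le1/4$, and let $v,w\in B(0,\varrho)$ be at distance $t$. Lemma~\ref{lem:walk} gives a chain $v,w,\dots,0,te_1$ in $B(0,\varrho)$ with a bounded number of steps, all of length $t$. By \eqref{isosceles}, $\bar\Delta(v,w)=H(t)+o(1)$. Using \eqref{equi2} again,
\begin{equation}\label{radial}
\bar\Delta(v,w)=H(\|v-w\|)+o(1)\quad\text{uniformly over }v,w\in B\text{ with }\|v-w\|\le1/4.
\end{equation}

Next let $v,w\in B$, $\theta\in[0,1]$ and $u=(1-\theta)v+\theta w$. Let $x,y,z$ be the images of $v,w,u$ under $p$. The vector $\zeta=z-(1-\theta)x-\theta y$ has norm at most $2\eps$. By \eqref{extend} and Lemma~\ref{lem:orth}(b), the vector $\zeta'=\phi(z)-(1-\theta)\phi(x)-\theta\phi(y)$ equals $\Phi(\zeta)+O(E)$. Expanding the squares,
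\[
(1-\theta)\Delta(x,z)+\theta\Delta(y,z)-\theta(1-\theta)\Delta(x,y)=\|\zeta'\|^2-\|\zeta\|^2=O(\eps E+E^2).
\]
Therefore, uniformly,
\begin{equation}\label{stewart}
(1-\theta)\bar\Delta(v,u)+\theta\bar\Delta(u,w)=\theta(1-\theta)\bar\Delta(v,w)+o(1).
\end{equation}
By \eqref{radial} and \eqref{stewart}, the continuous function $H(t)/t$ is additive on $(0,1/4]$. So $H(t)=\beta t^2$ for some $\beta\in\R$. Three applications of \eqref{stewart} with $\theta=1/2$ extend the estimate $\bar\Delta(v,w)=\beta\|v-w\|^2+o(1)$ to all $v,w\in B$. In other words,
\[
\|\phi(x)-\phi(y)\|^2=(1+\beta E)\|x-y\|^2+o(E)\quad\text{uniformly over }x,y\in\Omega.
\]
Dividing $\phi$ by $\sqrt{1+\beta E}$ reduces the maximal error to $o(E)$, which contradicts the choice of scale. This proves \eqref{ball}.

\step{General domains}
Now let $U$ be $\kappa$-regular, with $u_\star=0$. From here on, constants depend only on $\kappa$. The set $\Omega_0=\Omega\cap B(0,\kappa)$ is $2\eps$-dense in $B(0,\kappa)$. Suppose first that $\phi$ is not constant on $\Omega_0$. Apply \eqref{ball} and Lemma~\ref{lem:extend} to this ball, after rescaling it to unit radius, and use Lemma~\ref{lem:orth}(b). After dividing $\phi$ by some $\lambda>0$ and translating it, we obtain an $O(\delta)$-orthogonal map $\Phi$ such that
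\begin{equation}\label{good}
\|\phi(x)-\Phi(x)\|=O(\delta)
\end{equation}
for all $x\in\Omega_0$. We extend \eqref{good} to all of $\Omega$ in a bounded number of rounds. The implicit constant may grow in each round.

\step{Propagation}
Let $\kappa_1=\kappa/4$. Suppose that $B(y_0,\kappa_1)$ and $B(z_0,\kappa_1)$ lie in $U$, and that \eqref{good} holds at the points of $\Omega$ in these balls. We show that it then holds at any $x\in\Omega$ with $\|y_0-x\|=\|y_0-z_0\|$ and $\|x-z_0\|\ge\kappa_1$.

Let $\xi=\phi(x)-\Phi(x)$ and $\Psi(v)=\|\xi\|^2+2\ip{\xi}{\Phi(x-v)}$. Given $y_1\in B(y_0,\kappa_1/4)$, move $z_0$ along the ray from $y_1$ to the point $z_1$ with $\|y_1-z_1\|=\|y_1-x\|$. Then $\|z_1-z_0\|\le\kappa_1/2$. Apply Proposition~\ref{prp:ties} to $(x,y_1,z_1)$, with $\kappa_1/2$ in place of $\kappa$, with $a=b=0$, and with a fixed $r\le\kappa_1/64$. This gives pairs $(y_\pm,z_\pm)$, and \eqref{good} holds at all four points. Since $\|\phi(y_+)-\phi(x)\|\le\|\phi(y_+)-\phi(z_+)\|$, we have $\|\xi\|=O(1)$. By Lemma~\ref{lem:orth}(b), $\Delta(y_\pm,z_\pm)=O(\delta)$ and $\Delta(y_\pm,x)=\Psi(y_\pm)+O(\delta)$. So \eqref{use} gives $\pm\Psi(y_\pm)\le O(\delta)$. The same lemma gives
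\[
\Psi(v')-\Psi(v)=2\ip{\xi}{\Phi(v-v')}+O(\delta),\qquad v,v'\in U.
\]
As $\|y_\pm-y_1\|\le r$, it follows that $|\Psi(y_1)|\le4r\|\xi\|+O(\delta)$. Use this for $y_1=y_0$ and for $y_1=y_0+\kappa_1w/4$, with $w$ from Lemma~\ref{lem:orth}(a). We get
\[
\frac{\kappa_1}4\|\xi\|\le8r\|\xi\|+O(\delta),
\]
and so $\|\xi\|=O(\delta)$.

\step{Conclusion}
Suppose that $B(u,\kappa)\subset U$ and that \eqref{good} holds on $\Omega\cap B(u,\kappa)$. Then it holds on $\Omega\cap B(u,2\kappa)$. Indeed, if $\kappa<\|x-u\|\le2\kappa$, the propagation step applies with
\[
y_0=u+\frac{3\kappa}4\,\frac{x-u}{\|x-u\|},\qquad z_0=2y_0-x.
\]
Now take any $x\in\Omega$, and let $y,z$ be as in the definition of regularity. Moving along the two paths in steps of length at most $\kappa$, we obtain \eqref{good} on $\Omega\cap B(y,\kappa)$ and $\Omega\cap B(z,\kappa)$ after at most $\kappa^{-2}+1$ rounds. One more propagation gives \eqref{good} at $x$.

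So \eqref{good} holds on all of $\Omega$. By Lemma~\ref{lem:orth}(b), $\|\phi(x)-\phi(y)\|=\|x-y\|+O(\delta)$ for all $x,y\in\Omega$. By Lemma~\ref{lem:orth}(c), there is an orthogonal $R$ with $\|\phi(x)-Rx\|=O(\delta\log d)$ for all $x\in\Omega$. Since $\diam(\Omega)\ge1-2\eps$, the first estimate also shows that $\lambda\le2D$ when $c$ is small. Undoing the normalization gives \eqref{upper1} and \eqref{upper2}.

Finally, suppose that $\phi$ is constant on $\Omega_0$. In each propagation step, the inequality $\|\phi(y_+)-\phi(x)\|\le\|\phi(y_+)-\phi(z_+)\|=0$ shows that $\phi(x)$ equals the same constant. Hence $\phi$ is constant on $\Omega$, and the theorem holds with $\lambda=0$. \qed

\section{Discussion}\label{sec:discussion}

For convex domains and $d\ge\log(1/\eps)$, our results answer the question of \citet{AC} on optimal rates for the worst-case uniform error. In that range, quadruple comparisons improve on triple comparisons by at most a constant factor. Several questions remain.
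\begin{itemize}
\item For fixed $d\ge2$ and a convex domain, the optimal exponent of the uniform error lies between $2d/(d+1)$ and~2. What is its value, and is it the same for triples and quadruples?
\item The lattice in Theorem~\ref{thm:lower} has many tied distances, on which \eqref{iso} and \eqref{weak} impose no constraint. Does the same lower bound hold when the embedding must also preserve ties?
\item The constants in Theorem~\ref{thm:upper} come from a compactness argument. For a ball, how large can a fixed $\eps$ be if the error is to vanish as $d\to\infty$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Arias-Castro(2017)]{AC}
Arias-Castro, E. (2017). Some theory for ordinal embedding. \emph{Bernoulli} 23(3), 1663--1693. arXiv:1501.02861.

\bibitem[Arias-Castro et~al.(2023)]{ABK}
Arias-Castro, E., C.~Berenfeld, and D.~Kane (2023). Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211.

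\bibitem[Bombieri and Iwaniec(1986)]{BI}
Bombieri, E. and H.~Iwaniec (1986). On the order of $\zeta(\frac12+it)$. \emph{Ann. Scuola Norm. Sup. Pisa} 13, 449--472.

\bibitem[Coda and Arias-Castro(2026)]{CA}
Coda, E. and E.~Arias-Castro (2026). Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.

\bibitem[Cohen et~al.(2025)]{CPZ}
Cohen, A., C.~Pohoata, and D.~Zakharov (2025). Lower bounds for incidences. \emph{Invent. Math.} 240.

\bibitem[Cuesta(2019)]{Cuesta}
Cuesta, J. (2019). (Co-)type and the linear stability of Wigner's symmetry theorem. arXiv:1907.05733.

\bibitem[Ellenberg and Jain(2019)]{EJ}
Ellenberg, J.~S. and L.~Jain (2019). Convergence rates for ordinal embedding. arXiv:1904.12994.

\bibitem[Enflo et~al.(1975)]{ELP}
Enflo, P., J.~Lindenstrauss, and G.~Pisier (1975). On the ``three space problem''. \emph{Math. Scand.} 36, 199--210.

\bibitem[Falconer(1985)]{Falconer}
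Falconer, K.~J. (1985). On the Hausdorff dimensions of distance sets. \emph{Mathematika} 32, 206--212.

\bibitem[Guth et~al.(2019)]{GSW}
Guth, L., N.~Solomon, and H.~Wang (2019). Incidence estimates for well spaced tubes. \emph{Geom. Funct. Anal.} 29, 1844--1863.

\bibitem[John(1961)]{John}
John, F. (1961). Rotation and strain. \emph{Comm. Pure Appl. Math.} 14, 391--413.

\bibitem[Kalton(2003)]{Kalton}
Kalton, N.~J. (2003). A remark on quasi-isometries. \emph{Proc. Amer. Math. Soc.} 131, 1225--1231.

\bibitem[Kleindessner and von Luxburg(2014)]{KvL}
Kleindessner, M. and U.~von Luxburg (2014). Uniqueness of ordinal embedding. In \emph{Proceedings of the 27th Conference on Learning Theory}, 40--67.

\bibitem[Kruskal(1964)]{Kruskal}
Kruskal, J.~B. (1964). Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. \emph{Psychometrika} 29, 1--27.

\bibitem[Matou\v{s}kov\'a(2002)]{Matouskova}
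Matou\v{s}kov\'a, E. (2002). Almost isometries of balls. \emph{J. Funct. Anal.} 190, 507--525.

\bibitem[Razborov(2003)]{Razborov}
Razborov, A.~A. (2003). Quantum communication complexity of symmetric predicates. \emph{Izv. Math.} 67, 145--159.

\bibitem[Shepard(1962)]{Shepard}
Shepard, R.~N. (1962). The analysis of proximities: multidimensional scaling with an unknown distance function. I. \emph{Psychometrika} 27, 125--140.

\bibitem[Sherstov(2011)]{Sherstov}
Sherstov, A.~A. (2011). The pattern matrix method. \emph{SIAM J. Comput.} 40, 1969--2000.

\bibitem[Watson(1944)]{Watson}
Watson, G.~N. (1944). \emph{A Treatise on the Theory of Bessel Functions} (2nd ed.). Cambridge University Press.

\end{thebibliography}

\end{document}
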